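\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}

\begin{document}

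\title{The Price of Continuity in Robust Utility Maximisation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bartl, Kupper and Neufeld showed, for utility functions bounded from below, that the value of the robust utility maximisation problem under drift and volatility uncertainty can be approached by bounded continuous claims. We study how far continuity can be strengthened in this result. We work with convex, compact, uniformly elliptic uncertainty sets and a class of smooth utility functions containing logarithmic and power utility, and we characterise when a continuous optimiser exists. If there is none and $\eps$ is small, then for every $\eps$-optimal claim $g$ the modulus of continuity of $\log(1+g)$ at distance $r\le1$ is at least of order
\[
\min\big\{1,\ \sqrt r\,\log^{1/4}(1+r^2/\eps^2)\big\}.
\]
Under a curvature condition, which holds for product sets and ellipsoids, one claim attains this order at all distances. The utility lost by prescribing a H\"older exponent $\alpha$ and a large H\"older constant $L$ is then of order $L^{-2/(2\alpha-1)}$ for $\alpha>1/2$, and exponentially small in $L^{2/\alpha}$ for $\alpha\le1/2$. Examples show that without the curvature condition every rate $L^{-\beta}$, $1\le\beta\le2$, occurs in the Lipschitz case.
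\end{abstract}

\section{Introduction}

This paper asks how regular a nearly optimal claim can be in the robust utility maximisation problem
\begin{equation}\label{eq:u}
u(x):=\sup_{g\in\cC(x)}\inf_{\P\in\cP}\E_\P[U(g)].
\end{equation}
The set $\cP$ consists of all laws of a continuous price process $S$ whose drift and covariance rate stay in a given set $\Theta$, and $\cC(x)$ contains the claims which can be superhedged from the capital $x$ under all these laws at once. A duality theory for \eqref{eq:u}, in the spirit of Kramkov~\&~Schachermayer~\cite{KS}, was obtained by Denis~\&~Kervarec~\cite{DK} for bounded utility functions and by Bartl, Kupper~\&~Neufeld~\cite{BKN} for more general ones. Criens~\&~Niemann~\cite{CN} extended it to path-dependent uncertainty sets. For explicit optimal strategies and worst-case models we refer to \cite{BP,LR,NN,TTU}, and for the sensitivity of the value to the size of the uncertainty to \cite{BNP}.

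Our question comes from the method of \cite{BKN}, which rests on a bipolar relation on the space $C_b$ of bounded continuous functions of the price path. One of its consequences, see \cite[Theorem~2.10(iv) and Theorem~3.4]{BKN}, is that
\begin{equation}\label{eq:Cb}
u(x)=\sup_{g\in\cC(x)\cap C_b}\inf_{\P\in\cP}\E_\P[U(g)]
\end{equation}
if $\Theta$ is convex, compact and uniformly elliptic, $U$ is bounded from below, and $u$ is finite. In financial terms, it costs arbitrarily little to require that small errors in the recorded prices have a small effect on the payoff. The proof is by a minimax argument and gives no relation between the cost and the size of this effect. We are not aware of any earlier bound on this relation, from above or from below.

To describe our results, let $w_g$ be the modulus of continuity of $\log(1+g)$ for the uniform norm. It is dominated by the moduli of both $g$ and $\log g$, so that a lower bound for $w_g$ applies to absolute and to relative changes of the payoff. We assume that $\Theta$ is as above and that the relative risk aversion of $U$ is bounded, bounded away from zero and smooth in the sense of Assumption~\ref{ass:U}. There are then two possibilities, separated by an explicit inequality between the risk tolerance and the shape of $\Theta$. Either a smooth function of the terminal price is optimal (Theorem~\ref{thm:exact}), or, for small $\eps$, every $\eps$-optimal claim satisfies
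\begin{equation}\label{eq:rho}
w_g(r)\ge\kappa\rho_\eps(r)\quad\text{for all }r\in(0,1],
\qquad
\rho_\eps(r):=\min\Big\{1,\sqrt r\,\log^{1/4}\Big(1+\frac{r^2}{\eps^2}\Big)\Big\},
\end{equation}
with a constant $\kappa>0$ (Theorem~\ref{thm:lower}). The second possibility already occurs for one asset with known positive drift, volatility in an interval, and $U(x)=\sqrt x$. Under a curvature condition on $\Theta$ we construct an $\eps$-optimal claim in $C_b$ with $w_g\le C\rho_\eps$ (Theorem~\ref{thm:upper}). In that case \eqref{eq:rho} is sharp at every distance, including the power of the logarithm.

For H\"older continuous claims this gives a transition at the exponent $1/2$. Above it, the loss of utility decays polynomially in the H\"older constant. At and below it, the loss is exponentially small in a power of that constant (Theorem~\ref{thm:holder}). The transition requires no curvature, but the polynomial rate does depend on the curvature of $\Theta$ (Theorem~\ref{thm:flat}).

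The reason for the lower bound is the following. An $\eps$-optimal claim is within about $\sqrt\eps$ of the classical optimiser in the worst-case model. If the classical optimiser is not robustly optimal, the claim must differ from it by an amount of order $s$ in a model whose coefficients are changed by $s$. These two models are mutually singular. However, after moving each path by at most $r$, one of them becomes equivalent to the other, with a density whose moments are of size $\exp(Cs^4/r^2)$. Optimising over $s$ yields \eqref{eq:rho}.

For the upper bound, a natural attempt is to rebalance the optimal portfolio at $1/\eps$ dates. On typical paths this gives the modulus $\min\{1,r/\sqrt\eps\}$, which is too large when $r$ is between $\eps$ and $\sqrt\eps$. We therefore write this portfolio as a coarse portfolio plus a sum of corrections from finer and finer grids, and we close each correction when its value becomes unusually large. Closing a position is self-financing, so the budget constraint survives in every model. An average over the closing barriers restores continuity.

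Several ingredients are borrowed. The worst-case model and the verification argument are of the type used in \cite{BP,LR,NN,TTU}, and the role of convexity in hedging with a misspecified volatility goes back to \cite{EJS}. The drift with which we move the paths is the one used by Lifshits~\&~Setterqvist~\cite{LS} to pursue a Brownian path. The telescoping over grids is familiar from multilevel Monte Carlo~\cite{Giles}, and the proof of Theorem~\ref{thm:flat} uses the idea of a shadow price from the theory of transaction costs~\cite{KM}. From \cite{BKN} we use only the superhedging statements \eqref{eq:B1} and \eqref{eq:B2} below.

Section~\ref{sec:main} contains the results on general moduli of continuity and Section~\ref{sec:holder} those on H\"older continuous claims. They are proved in Section~\ref{sec:proof} and Section~\ref{sec:proof-holder}, respectively. Two auxiliary lemmas are deferred to the appendix.

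\section{Main results for general moduli of continuity}\label{sec:main}

We use the setting of \cite[Section~3]{BKN}, with the initial price normalised to zero. Let $T>0$, let $\Omega$ be the space of continuous paths $\omega\colon[0,T]\to\R^d$ with $\omega(0)=0$, and let $S$ be the canonical process with raw filtration $(\cF_t)$. The uniform norm of a path is denoted by $\|\cdot\|$, and $\bS^d_{++}$ is the set of symmetric positive definite matrices.

\begin{assumption}\label{ass:Theta}
The set $\Theta$ is a nonempty, convex and compact subset of $(\R^d\setminus\{0\})\times\bS^d_{++}$.
\end{assumption}

Let $\cP$ be the set of laws under which $S$ is a semimartingale with absolutely continuous characteristics whose densities $(b_t,c_t)$ lie in $\Theta$ almost everywhere. Define $\cM$ in the same way from $\{0\}\times\Theta_c$, where $\Theta_c$ is the projection of $\Theta$ on its second coordinate. A strategy is a process $H$ which is predictable for the right-continuous filtration generated by the universal completions of the $\cF_t$ and the $\cP$-polar sets, and whose integral $H\cdot S$ exists and is bounded from below by a constant under each $\P\in\cP$. We fix $x>0$. The set $\cC(x)$ consists of the universally measurable $g\colon\Omega\to[0,\infty]$ for which some strategy satisfies $g\le x+(H\cdot S)_T$ almost surely under every $\P\in\cP$. By \cite[Propositions~5.7~\&~5.9]{BKN}, see also \cite[Theorem~2.6 and Corollary~2.13]{CN} for a fixed initial price,
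\begin{align}
&g\in\cC(x)\quad\Longrightarrow\quad\sup_{\Q\in\cM}\E_\Q[g]\le x,\label{eq:B1}\\
&g\in C_b,\quad g\ge0,\quad\sup_{\Q\in\cM}\E_\Q[g]\le x\quad\Longrightarrow\quad g\in\cC(x).\label{eq:B2}
\end{align}

\begin{assumption}\label{ass:U}
The function $U\colon(0,\infty)\to\R$ is infinitely differentiable with $U'>0$. Its relative risk aversion $\gamma(z):=-zU''(z)/U'(z)$ satisfies $\inf\gamma>0$, and $t\mapsto\gamma(e^t)$ is bounded on $\R$ together with each of its derivatives.
\end{assumption}

\begin{remark}
Apart from excluding the drift zero, Assumption~\ref{ass:Theta} is \cite[Assumption~3.1]{BKN}. The excluded case is trivial, since the constant claim $x$ is then optimal by Jensen's inequality. Assumption~\ref{ass:U} holds for $\log z$, for $z^p/p$ with $p\in(-\infty,0)\cup(0,1)$, and for finite positive combinations of these. It does not hold for exponential utility.
\end{remark}

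Both assumptions are in force throughout. We set $U(0):=\lim_{z\downarrow0}U(z)$ and $\infty-\infty:=-\infty$, and write $R:=-U'/U''$ for the risk tolerance. A claim $g$ is \emph{$\eps$-optimal} if $g\in\cC(x)$ and $\inf_{\P\in\cP}\E_\P[U(g)]\ge u(x)-\eps$, and \emph{optimal} if this holds with $\eps=0$. Its modulus is
\[
w_g(r):=\sup\Big\{\Big|\log\frac{1+g(\omega)}{1+g(\omega')}\Big|\colon\|\omega-\omega'\|\le r\Big\},
\]
with $w_g:=\infty$ if $g$ is not finite valued. The letters $C$ and $\kappa$ stand for large and small positive constants which may change from line to line. They depend only on $d,T,\Theta,U,x$ and on the exponents $\alpha,\beta,\iota$ where these appear.

Let $(b_*,c_*)$ minimise the squared Sharpe ratio $b^\top c^{-1}b$ over $\Theta$, and define
\begin{equation}\label{eq:notation}
\begin{gathered}
\theta:=c_*^{-1}b_*,\qquad Y:=\theta^\top S,\qquad a(c):=\theta^\top c\,\theta,\qquad a_*:=a(c_*)>0,\\
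\ell(b,c):=\theta^\top b-\tfrac12\big(a(c)+a_*\big).
\end{gathered}
\end{equation}
The derivative of $b^\top c^{-1}b$ at $(b_*,c_*)$ in the direction of $(b,c)$ is $2\ell(b,c)$. Hence $\ell\ge0$ on $\Theta$, and $\ell(b_*,c_*)=0$. Let $\P_*\in\cP$ and $\Q_*\in\cM$ have the constant characteristics $(b_*,c_*)$ and $(0,c_*)$, so that $d\Q_*/d\P_*=\exp(-Y_T+a_*T/2)$. The classical optimiser in the model $\P_*$ is
\[
g_*:=f(Y_T),\qquad f(z):=(U')^{-1}(ye^{-z}),
\]
where $y>0$ is determined by $\E_{\Q_*}[g_*]=x$.

\subsection{Main result for exact optimisers}

The following condition decides whether continuity has a price:
\begin{equation}\label{eq:E}
0\le\big(a_*-a(c)\big)R'(z)\le2\ell(b,c)\qquad\text{for all }(b,c)\in\Theta\text{ and }z>0.
\end{equation}

\begin{theorem}\label{thm:exact}
Let Assumptions~\ref{ass:Theta}~\&~\ref{ass:U} hold. Then the following are equivalent:
\begin{enumerate}[(i)]
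\item condition \eqref{eq:E} holds,
\item the claim $g_*$ belongs to $\cC(x)$ and is optimal,
\item there exists a continuous (possibly unbounded) optimal claim.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\Theta_c$ is a singleton, then \eqref{eq:E} holds for every $U$. The lower bounds below are thus an effect of volatility uncertainty.
\end{remark}

\subsection{Main results for approximate optimisers}

Recall the function $\rho_\eps$ from \eqref{eq:rho}. It is of order $r/\sqrt\eps$ for $r\le\eps$, and of order one for $r\ge\log^{-1/2}(1/\eps)$. In between it equals $\sqrt r$ up to the logarithmic factor.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{ass:Theta}~\&~\ref{ass:U} hold and suppose that \eqref{eq:E} fails. Then there are $\kappa,\eps_0>0$ such that for every $\eps\in(0,\eps_0]$ and every $\eps$-optimal claim $g$,
\[
w_g(r)\ge\kappa\,\rho_\eps(r)\qquad\text{for all }r\in(0,1].
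\]
\end{theorem}

For the converse we need to quantify how closely $\Theta$ follows its supporting hyperplane $\{\ell=0\}$. We say that $\Theta$ is \emph{$\beta$-curved}, where $\beta\in[1,2]$, if for some $C$
\begin{equation}\label{eq:curved}
|a(c)-a_*|\le C\,\ell(b,c)^{1-1/\beta}\qquad\text{for all }(b,c)\in\Theta.
\end{equation}
With the convention $0^0=1$, every $\Theta$ is $1$-curved. Product sets and ellipsoids with nonempty interior are $2$-curved; see Corollary~\ref{co:examples}.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:Theta}~\&~\ref{ass:U} hold and let $\Theta$ be $\beta$-curved. Then $u(x)=\E_{\P_*}[U(g_*)]$, and there is $C$ such that for every $\eps\in(0,1]$ some $\eps$-optimal claim $g\in C_b$ satisfies
\[
w_g(r)\le C\,\rho_{\eps^{2/\beta}}(r)\qquad\text{for all }r\in(0,1].
\]
In particular, if $\Theta$ is $2$-curved, then Theorem~\ref{thm:lower} is sharp up to the value of $\kappa$.
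\end{theorem}

\section{Main results for H\"older continuous claims}\label{sec:holder}

We now replace $C_b$ in \eqref{eq:Cb} by a H\"older class. For $\alpha\in(0,1]$ and $L>0$ let
\[
u_{\alpha,L}(x):=\sup\Big\{\inf_{\P\in\cP}\E_\P[U(g)]\colon g\in\cC(x)\cap C_b,\ w_g(r)\le Lr^\alpha\text{ for all }r\in(0,1]\Big\}.
\]

\begin{theorem}\label{thm:holder}
Let Assumptions~\ref{ass:Theta}~\&~\ref{ass:U} hold and let $\alpha\in(0,1]$. Then, for all sufficiently large $L$:
\begin{enumerate}[(i)]
\item if \eqref{eq:E} holds, then $u_{\alpha,L}(x)=u(x)$,
\item if \eqref{eq:E} fails and $\alpha\le1/2$, then
\[
\exp\big(-CL^{2/\alpha}\big)\le u(x)-u_{\alpha,L}(x)\le\exp\big(-\kappa L^{2/\alpha}\big),
\]
\item if \eqref{eq:E} fails, $\alpha>1/2$ and $\Theta$ is $\beta$-curved, then
\[
\kappa L^{-2/(2\alpha-1)}\le u(x)-u_{\alpha,L}(x)\le CL^{-\beta/(2\alpha-1)}.
\]
\end{enumerate}
\end{theorem}

The exponent $\beta$ in Item~(iii) cannot be replaced by $2$ in general. For $d=1$ and $\beta\in[1,2]$ consider
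\[
\Theta^\beta:=\Big\{(b,c)\colon|c-1|\le\tfrac12,\ \ \tfrac{1+c}2+|c-1|^{\beta/(\beta-1)}\le b\le2\Big\},
\]
where the power is read as zero if $\beta=1$.

\begin{theorem}\label{thm:flat}
Let $d=1$, $U=\log$ and $\Theta=\Theta^\beta$. Assume either that $\alpha=1$ and $\beta\in[1,2]$, or that $\alpha\in(1/2,1]$ and $\beta=1$. Then, for all sufficiently large $L$,
\[
\kappa L^{-\beta/(2\alpha-1)}\le u(x)-u_{\alpha,L}(x)\le CL^{-\beta/(2\alpha-1)}.
\]
\end{theorem}

For the most common uncertainty sets, the conditions are easy to check.

\begin{corollary}\label{co:examples}
Let Assumptions~\ref{ass:Theta}~\&~\ref{ass:U} hold.
\begin{enumerate}[(I)]
\item Every product set $\Theta=\Theta_b\times\Theta_c$ is $2$-curved. If $a$ is not constant on $\Theta_c$, then \eqref{eq:E} holds if and only if $0\le R'\le1$. It then holds for logarithmic utility and for power utility with $p<0$, and fails for power utility with $p\in(0,1)$.
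\item Every ellipsoid $\Theta$ with nonempty interior in $\R^d\times\bS^d_{++}$ is $2$-curved, and \eqref{eq:E} fails for every $U$.
\end{enumerate}
Whenever \eqref{eq:E} fails in these cases, the best modulus of an $\eps$-optimal claim is of order $\rho_\eps$ as $\eps\downarrow0$, and $u(x)-u_{1,L}(x)$ is of order $L^{-2}$ as $L\to\infty$.
\end{corollary}

\begin{remark}\label{rem:ordinary}
Suppose that the H\"older condition is imposed on $g$ itself. Then all lower bounds remain valid, and the polynomial upper bounds remain valid with any smaller exponent in place of $\beta/(2\alpha-1)$; see the end of Subsection~\ref{subsec:holder}. We do not determine the exact rate for $\Theta^\beta$ when both $1<\beta<2$ and $1/2<\alpha<1$.
\end{remark}

\section{Proof of Theorem~\ref{thm:exact}, Theorem~\ref{thm:lower} and Theorem~\ref{thm:upper}}\label{sec:proof}

Under every law in $\cP\cup\cM$ the process $Y$ has drift and variance rate bounded by $C$. Hence each exponential moment of $\|Y\|$ is bounded uniformly over these laws. We write $a_t:=a(c_t)$ and $\ell_t:=\ell(b_t,c_t)$, so that the drift of $Y$ under $\P\in\cP$ is $\ell_t+(a_t+a_*)/2$. Since $\gamma$ is bounded, $|U(z)|+U'(z)\le C(z^C+z^{-C})$.

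We begin with three lemmas on the classical problem. For $(t,z)\in[0,T]\times\R$ let
\[
F(t,z):=\E_{\Q_*}[f(z+Y_{T-t})],\qquad G(t,z):=\E_{\P_*}[U(f(z+Y_{T-t}))],\qquad A:=\frac{F_{zz}}{2F_z}.
\]
Thus $F(0,0)=x$. We put $u_*:=G(0,0)=\E_{\P_*}[U(g_*)]$.

\begin{lemma}\label{le:FG}
The following holds.
\begin{enumerate}[(i)]
\item Each partial derivative of $\log F$ of positive order is bounded, and $\partial_z\log F\ge\kappa$. In particular, $A$ is bounded, and $A$ and $\log F_z$ are Lipschitz.
\item We have $0<G_z\le Ce^{C|z|}$ and
\[
F_t=-a_*AF_z,\qquad G_{zz}=(2A-1)G_z,\qquad G_t=-a_*(A+\tfrac12)G_z.
\]
\item Each value of $2A$ is an average of values of $R'$, and $2A(T,z)=R'(f(z))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating $U'(f(z))=ye^{-z}$ gives $f'=R(f)$, that is, $(\log f)'=1/\gamma(f)$. By Assumption~\ref{ass:U} and induction, $f'\ge\kappa f$ and $|f^{(j)}|\le C_jf$ for every $j$. These inequalities pass to $F(t,\cdot)$ by taking expectations. Together with $F_t+\frac12a_*F_{zz}=0$ they give Item~(i) and the formula for $F_t$. Next,
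\[
G_z(t,z)=\E_{\P_*}\big[ye^{-z-Y_{T-t}}f'(z+Y_{T-t})\big]=ye^{-z-a_*(T-t)/2}F_z(t,z),
\]
and $G_t+a_*G_z+\frac12a_*G_{zz}=0$, which gives Item~(ii). Item~(iii) follows from $f''=R'(f)f'$.
\end{proof}

In particular, $F(t,\cdot)$ is a diffeomorphism from $\R$ onto $(0,\infty)$. It\^o's formula gives, under every law in $\cP\cup\cM$ and every $\P\in\cP$ respectively,
\begin{align}
F(t,Y_t)&=x+\int_0^tF_z(s,Y_s)\,dY_s+\int_0^t(a_s-a_*)(AF_z)(s,Y_s)\,ds,\label{eq:itoF}\\
\E_\P[U(g_*)]&=u_*+\E_\P\int_0^TG_z(t,Y_t)\big[\ell_t+(a_t-a_*)A(t,Y_t)\big]dt.\label{eq:itoG}
\end{align}

Fix $q\in[1/2,1)$ with $1-q\le\inf\gamma$. Then $U'(tz)\le t^{q-1}U'(z)$ for $t\ge1$, and the reverse inequality holds for $t\le1$. By integration,
\begin{equation}\label{eq:Uq}
U(tz)-U(z)\le zU'(z)\,\frac{t^q-1}q,\qquad t\ge0,\ z>0.
\end{equation}

\begin{lemma}\label{le:growth}
Let $g\in\cC(x)$ and $D:=|g/g_*-1|$. Then
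\[
\E_{\P_*}[U(g)]\le u_*-\kappa\,\E_{\Q_*}\big[g_*\min\{D^2,D\}\big].
\]
In particular, $u(x)\le u_*$.
\end{lemma}

\begin{proof}
We have $(t^q-1)/q\le t-1-\kappa\min\{|t-1|^2,|t-1|\}$ for $t\ge0$. Hence \eqref{eq:Uq} yields
\[
U(g)-U(g_*)\le U'(g_*)\big(g-g_*-\kappa g_*\min\{D^2,D\}\big).
\]
Since $U'(g_*)$ is a constant multiple of $d\Q_*/d\P_*$, the claim follows from \eqref{eq:B1}.
\end{proof}

\begin{lemma}\label{le:verification}
Let $\P\in\cP$, let $X$ be a positive continuous semimartingale with $X_0=x$, and define $Z$ by $X_t=F(t,Z_t)$. Assume that $dX_t=(1+\eta_t)F_z(t,Z_t)\,dY_t$ for a bounded predictable process $\eta$. Then
\begin{gather}
dZ_t=(1+\eta_t)\,dY_t+A(t,Z_t)\big(a_*-(1+\eta_t)^2a_t\big)dt,\label{eq:Z}\\
\E_\P[U(X_T)]=u_*+\E_\P\int_0^TG_z(t,Z_t)\Big[(1+\eta_t)\ell_t-\tfrac12\eta_t(a_t-a_*)-\tfrac12\eta_t^2a_t\Big]dt.\label{eq:verification}
\end{gather}
\end{lemma}

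\begin{proof}
Apply It\^o's formula and Lemma~\ref{le:FG}(ii), first to $F(t,Z_t)$ and then to $G(t,Z_t)$, and note that $G(T,Z_T)=U(X_T)$. By \eqref{eq:Z} the process $Z$ has bounded coefficients, so the local martingale part of $G(t,Z_t)$ is a martingale.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix integers $1\le n\le N$. No constant in this subsection depends on $n$, $N$, the level $k$, or the law in $\cP\cup\cM$. At level $k\in\{n,\dots,N\}$ we use the grid $t_i=iT4^{-k}$, $0\le i\le4^k$, and the oscillations
\[
o_{k,i}(t):=\sup\big\{|Y_s-Y_{t_i}|\colon t_i\le s\le t\wedge t_{i+1}\big\},\qquad0\le i<4^k,
\]
with $\sup\emptyset:=0$. The exponential inequality for continuous martingales gives
\begin{equation}\label{eq:osc}
\P\big(o_{k,i}(T)\ge\lambda2^{-k}\,\big|\,\cF_{t_i}\big)\le Ce^{-\kappa\lambda^2},\qquad\lambda>0,\quad\P\in\cP\cup\cM.
\end{equation}
So there is a constant $\Lambda$ with $\E_\P[\exp(2\cdot4^ko_{k,i}(T)^2/\Lambda)\,|\,\cF_{t_i}]\le e$. Successive conditioning and Markov's inequality then show that $\P(\sum_io_{k,i}(T)^2\ge\Lambda)\le\exp(-4^k)$.

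Choose $y_0>0$ with $y_0F_z\le F/2$. Let $\sigma$ be the first time $t\le T$ at which, for some $k\in\{n,\dots,N\}$,
\[
\sum_io_{k,i}(t)^2\ge\Lambda\qquad\text{or}\qquad\max_io_{k,i}(t)\ge y_0,
\]
and let $\sigma:=\infty$ if there is no such time. Put $\Omega_0:=\{\sigma=\infty\}$. By a union bound,
\begin{equation}\label{eq:bad}
\P(\Omega_0^c)\le C\exp(-\kappa4^n),\qquad\P\in\cP\cup\cM.
\end{equation}

Define the discretely rebalanced portfolio $X^k$ and the process $Z^k$, path by path, by $X^k_0=x$ and
\[
X^k_t=F(t,Z^k_t)=X^k_{t_i}+F_z(t_i,Z^k_{t_i})\big(Y_{t\wedge\sigma}-Y_{t_i\wedge\sigma}\big),\qquad t\in[t_i,t_{i+1}].
\]
It stays positive by the choice of $y_0$. For $t\le\sigma$ we write its position in $Y$ as
\[
\Delta^k_t=(1+\eta^k_t)F_z(t,Z^k_t).
\]
After $\sigma$ the position is $\Delta^k_t=0$. Finally, let
\[
M^k:=\frac{X^k-X^{k-1}}{X^n},\qquad n<k\le N.
\]

\begin{lemma}\label{le:euler}
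The following holds.
\begin{enumerate}[(i)]
\item For $t\le\sigma\wedge T$ we have $|Z^k_t-Y_t|\le C$ and $|\eta^k_t|\le C$. Moreover, $\kappa X^n\le X^k\le CX^n$.
\item On $\Omega_0$, the maps $\omega\mapsto Z^k(\omega)$ and $\omega\mapsto M^k(\omega)$ are Lipschitz for the uniform norms, with constant $C2^k$.
\item For all $\P\in\cP$, $t\le T$ and $\lambda>0$,
\[
\|\eta^k_t\1_{\{t\le\sigma\}}\|_{L^8(\P)}\le C2^{-k},\qquad\P\big(\|M^k\|\ge\lambda2^{-k}\big)\le Ce^{-\kappa\lambda^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $|v|\le y_0$ define $\Phi=\Phi(s,t,z,v)$ by
\[
\log F(t,z+v+\Phi)=\log F(s,z)+\log\big(1+v\,\partial_z\log F(s,z)\big).
\]
By Lemma~\ref{le:FG}(i), each derivative of $\Phi$ of positive order is bounded. For $t=s$ and $v=0$, both $\Phi$ and $\Phi_v$ vanish identically in $z$. Taylor's formula therefore gives
\begin{equation}\label{eq:Phi}
|\Phi|+|\Phi_z|\le C(v^2+|t-s|),\qquad|\Phi_v|\le C(|v|+|t-s|).
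\end{equation}
For $t\in(t_i,t_{i+1}]$ with $t\le\sigma$ we have
\begin{equation}\label{eq:recursion}
Z^k_t-Y_t=Z^k_{t_i}-Y_{t_i}+\Phi\big(t_i,t,Z^k_{t_i},Y_t-Y_{t_i}\big).
\end{equation}
Summation yields $|Z^k_t-Y_t|\le C(\Lambda+T)$, and the portfolios are comparable because $\log F$ is Lipschitz. As $1+\eta^k_t=F_z(t_i,Z^k_{t_i})/F_z(t,Z^k_t)$ and $\log F_z$ is Lipschitz, we also obtain
\begin{equation}\label{eq:etak}
|\eta^k_t|\le C\big(o_{k,i}(t)+4^{-k}\big),\qquad\text{and hence}\qquad\int_0^{\sigma\wedge T}(\eta^k_t)^2\,dt\le C4^{-k}.
\end{equation}
This proves Item~(i) and, by \eqref{eq:osc}, the first part of Item~(iii).

For Item~(ii), let $\omega,\omega'\in\Omega_0$ have distance $r$, and let $o_i,o_i'$ be the two values of $o_{k,i}(T)$. Let $e_i$ be the supremum of $|(Z^k-Y)(\omega)-(Z^k-Y)(\omega')|$ over $[0,t_i]$. By \eqref{eq:Phi} and \eqref{eq:recursion},
\[
e_{i+1}\le e_i+C(o_i^2+4^{-k})(e_i+r)+C(o_i+o_i'+4^{-k})\,r.
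\]
Here $\sum_io_i^2\le\Lambda$, and $\sum_i(o_i+o_i')\le2^{k+1}\sqrt\Lambda$ by the Cauchy--Schwarz inequality. The discrete Gronwall lemma gives $e_i\le C2^kr$, which is the assertion for $Z^k$. The assertion for $M^k$ follows, since $\log(X^k/X^n)$ is bounded and $C2^k$-Lipschitz.

Finally, let $Y^c$ be the martingale part of $Y$ under $\P$. Subtract the equations \eqref{eq:Z} for $Z^k$ and $Z^{k-1}$. Since $A$ is bounded and Lipschitz, Item~(i), \eqref{eq:etak} and Gronwall's lemma give
\[
\|M^k\|\le C\sup_{t\le\sigma\wedge T}|Z^k_t-Z^{k-1}_t|\le C2^{-k}+C\sup_{t\le\sigma\wedge T}\Big|\int_0^t(\eta^k_s-\eta^{k-1}_s)\,dY^c_s\Big|.
\]
The last martingale has quadratic variation at most $C4^{-k}$ by \eqref{eq:etak}, so the exponential inequality completes Item~(iii).
\end{proof}

We now combine the levels into one claim.

\begin{proposition}\label{prop:upper}
Let $\Theta$ be $\beta$-curved and let $\iota\in(0,1]$. For all sufficiently large $N$ and $\delta:=4^{-N}$ there is $g\in\cC(x)\cap C_b$ with
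\[
g\le\delta^{-\iota},\qquad\inf_{\P\in\cP}\E_\P[U(g)]\ge u_*-C\delta^{\beta/2},\qquad w_g\le C\rho_\delta\ \text{ on }(0,1].
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the portfolio.} Put
\[
h_k:=K2^{-k}\sqrt{N-k+1},\qquad B_k:=\{\|M^k\|\ge h_k\}.
\]
By Lemma~\ref{le:euler}(iii) we can fix the constant $K$ so that $\P(B_k)\le C2^{-16(N-k)}$ for all $\P\in\cP$. Let $n$ be the least integer with $4^n\ge K'N$. If the constant $K'$ is large enough, then \eqref{eq:bad} shows that, for all large $N$, we have $n\le N/2$ and
\begin{equation}\label{eq:parameters}
\sum_{k=n+1}^N2h_k\le\frac12,\qquad\kappa\le h_n\le C,\qquad\sup_{\P\in\cP\cup\cM}\P(\Omega_0^c)\le C\delta^2.
\end{equation}
For $v\in[0,1]$ let $\tau_{k,v}$ be the exit time of $M^k$ from $(-(1+v)h_k,(2-v)h_k)$, and define
\begin{equation}\label{eq:X}
X_t:=X^n_t\Big(1+\sum_{k=n+1}^N\int_0^1M^k_{t\wedge\tau_{k,v}}\,dv\Big).
\end{equation}
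Then $X^n/2\le X\le3X^n/2$. With $Z$ given by $X_t=F(t,Z_t)$, Lemma~\ref{le:euler}(i) implies
\begin{equation}\label{eq:size}
\|\log X\|+\|Z\|\le C(1+\|Y\|).
\end{equation}

For $\tau=\tau_{k,v}$, the process $X^nM^k_{\cdot\wedge\tau}$ equals $X^k-X^{k-1}$ up to $\tau$ and $M^k_\tau X^n$ afterwards. It is therefore a stochastic integral with respect to $Y$, and its integrand is bounded uniformly in $v$ for fixed $N$. By the stochastic Fubini theorem, $X=x+\int\Delta\,dY$ under every law in $\cP\cup\cM$, where
\begin{equation}\label{eq:Delta}
\Delta_t=\Delta^N_t+\sum_{k=n+1}^N\int_0^1\Big(M^k_{\tau_{k,v}}\Delta^n_t-(\Delta^k_t-\Delta^{k-1}_t)\Big)\1_{\{\tau_{k,v}<t\}}\,dv.
\end{equation}
In particular, $\E_\Q[X_T]\le x$ for all $\Q\in\cM$.

\emph{Step 2: its utility.} Write $\Delta_t=(1+\eta_t)F_z(t,Z_t)$. After $\sigma$ we have $\eta=-1$. Let $t\le\sigma$. Outside $B_k$ none of the times $\tau_{k,v}$ is finite, so that
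\[
|X_t-X^N_t|\le2X^n_t\sum_{k=n+1}^N\1_{B_k}\|M^k\|.
\]
Moreover, $|F_z(t,z)-F_z(t,z')|\le C|F(t,z)-F(t,z')|$ because $A$ is bounded, and $F_z$ is comparable to $F$. Applying this to the pairs $(Z_t,Z^N_t)$ and $(Z^k_t,Z^{k-1}_t)$, we deduce from \eqref{eq:Delta} that
\[
|\eta_t|\le C|\eta^N_t|+C\sum_{k=n+1}^N\1_{B_k}\big(\|M^k\|+|\eta^k_t|+|\eta^{k-1}_t|\big).
\]
Thus $\eta$ is bounded for fixed $N$. By H\"older's inequality, Lemma~\ref{le:euler}(iii) and \eqref{eq:parameters}, for every $\P\in\cP$ and $t\le T$,
\begin{equation}\label{eq:eta}
\|\eta_t\|_{L^4(\P)}\le C2^{-N}+C\sum_{k=n+1}^N4^{-(N-k)}2^{-k}+\P(\Omega_0^c)^{1/4}\le C\sqrt\delta.
\end{equation}
Young's inequality and \eqref{eq:curved} give $|\eta_t||a_t-a_*|\le\ell_t+C|\eta_t|^\beta$, and clearly $2|\eta_t|\ell_t\le\ell_t+C\eta_t^2$. The bracket in \eqref{eq:verification} is hence at least $-C(|\eta_t|^\beta+\eta_t^2)$. By \eqref{eq:size}, \eqref{eq:eta} and the Cauchy--Schwarz inequality,
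\begin{equation}\label{eq:utilityX}
\inf_{\P\in\cP}\E_\P[U(X_T)]\ge u_*-C\delta^{\beta/2}.
\end{equation}

\emph{Step 3: its modulus on $\Omega_0$.} On $\Omega_0$ let $\xi:=\log(X_T/g_*)$. In the notation of Lemma~\ref{le:stopping},
\[
\xi=\big[\log f(Z^n_T)-\log f(Y_T)\big]+\log\Big(1+\sum_{k=n+1}^N\Psi_{h_k}(M^k)\Big).
\]
The first bracket is bounded by $C$ and is $C2^n$-Lipschitz. By Lemmas~\ref{le:euler}~\&~\ref{le:stopping}, the $k$-th summand is bounded by $2h_k$ and is $C2^k$-Lipschitz. With \eqref{eq:parameters} we obtain $|\xi|\le C$ and
\[
|\xi(\omega)-\xi(\omega')|\le\varpi(\|\omega-\omega'\|),\qquad\varpi(r):=C\sum_{k=n}^N\min\{2^kr,h_k\}.
\]

We claim that $\varpi\le C\rho_\delta$. By \eqref{eq:parameters}, $\varpi\le C$. Put $\lambda:=\log(1+r^2/\delta^2)$. If $r\le\delta$, then $\varpi(r)\le Cr/\sqrt\delta\le C\sqrt r\,\lambda^{1/4}$. If $r>\delta$, let $j$ be the integer with $2^j\le\lambda^{1/4}/\sqrt r<2^{j+1}$. Then $2^{N-j}\le C\sqrt{r/\delta}$, so that $N-j\le C\lambda$. Splitting the sum at $j$ gives
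\[
\varpi(r)\le C2^jr+C2^{-j}\sqrt\lambda\le C\sqrt r\,\lambda^{1/4},
\]
which proves the claim.

\emph{Step 4: extension and truncation.} The function $\varpi$ is bounded, nondecreasing and subadditive. As in \cite{McShane}, the formula
\[
\tilde\xi(\omega):=\inf_{\omega'\in\Omega_0}\big[\xi(\omega')+\varpi(\|\omega-\omega'\|)\big]
\]
therefore extends $\xi$ to $\Omega$ with the same modulus, and $|\tilde\xi|\le C$. The claim $\tilde g:=g_*e^{\tilde\xi}$ agrees with $X_T$ on $\Omega_0$. The quantities $\tilde g$, $|U(\tilde g)|$ and $|U(X_T)|$ are at most $Ce^{C\|Y\|}$. Hence \eqref{eq:parameters}, \eqref{eq:utilityX} and the Cauchy--Schwarz inequality give, for some constant $C_0$,
\[
\sup_{\Q\in\cM}\E_\Q[\tilde g]\le x(1+C_0\delta),\qquad\inf_{\P\in\cP}\E_\P[U(\tilde g)]\ge u_*-C\delta^{\beta/2}.
\]
Set $g:=(1+C_0\delta)^{-1}\min\{\tilde g,\delta^{-\iota}\}$. Then $g\in\cC(x)\cap C_b$ by \eqref{eq:B2}. Since $g\ge\kappa\min\{\tilde g,1\}$,
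\[
U(\tilde g)-U(g)\le U'(g)(\tilde g-g)\le C\delta\,U'(g)\big(\tilde g+\tilde g^{1+1/\iota}\big)\le C\delta e^{C\|Y\|},
\]
so $g$ has the required utility. The modulus of $\log g$ is at most $\varpi(r)+Cr$, which is at most $C\rho_\delta(r)$ for $r\le1$. As $t\mapsto\log(1+e^t)$ is $1$-Lipschitz, the same bound holds for $w_g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Letting $N\to\infty$ in Proposition~\ref{prop:upper} and using Lemma~\ref{le:growth} gives $u(x)=u_*$. Given $\eps\in(0,1]$, take $\iota=1$ and the least admissible $N$ with $C\delta^{\beta/2}\le\eps$. Then $\delta\ge\kappa\eps^{2/\beta}$. It remains to note that $\rho_\delta$ is nonincreasing in $\delta$ and that $\rho_{\kappa\delta}\le\kappa^{-1/2}\rho_\delta$ for $\kappa\le1$.
\end{proof}

Since every $\Theta$ is $1$-curved, we may use $u(x)=u_*$ from now on.

\subsection{Proof of Theorem~\ref{thm:exact} and Theorem~\ref{thm:lower}}

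Given $(b,c)\in\Theta$, a time $t_0\in(0,T)$, a bounded open interval $J$ and $s\in[0,1]$, we define $\P_s\in\cP$ as follows. Its characteristics are
\[
(b^s,c^s):=(1-s)(b_*,c_*)+s(b,c)
\]
on $(t_0,T]$ if the event $B:=\{Y_{t_0}\in J\}$ occurs, and $(b_*,c_*)$ in all other cases. Let $\Q_s\in\cM$ be defined in the same way with drift zero. The next lemma says that if \eqref{eq:E} fails, then $g_*$ is too expensive or too poor already to first order in $s$.

\begin{lemma}\label{le:first-order}
Suppose that \eqref{eq:E} fails. Then $(b,c)$, $t_0$, $J$ and $s_0>0$ can be chosen such that one of the following holds:
\begin{enumerate}[(a)]
\item $\E_{\Q_s}[g_*]\ge x+\kappa s$ for all $s\le s_0$,
\item $\E_{\P_s}[U(g_*)]\le u_*-\kappa s$ for all $s\le s_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $(b,c)\in\Theta$ consider
\begin{align*}
\phi_1&:=(a(c)-a_*)AF_z=\tfrac12(a(c)-a_*)F_{zz},\\
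\phi_2&:=-G_z\big[\ell(b,c)+(a(c)-a_*)A\big]=-\ell(b,c)G_z-\tfrac12(a(c)-a_*)(G_z+G_{zz}).
\end{align*}
By Lemma~\ref{le:FG}(iii), we can choose $(b,c)$ such that one of these functions is positive at some point $(T,z)$. By continuity it is positive on $\{t_0\}\times J$ for suitable $t_0$ and $J$.

Suppose that this function is $\phi_1$. Realise all the laws $\Q_s$ with the same Brownian motion. Then \eqref{eq:itoF} and dominated convergence give, as $s\downarrow0$,
\[
\frac{\E_{\Q_s}[g_*]-x}s=\E_{\Q_s}\Big[\1_B\int_{t_0}^T\phi_1(t,Y_t)\,dt\Big]\longrightarrow(T-t_0)\,\E_{\Q_*}\big[\1_B\phi_1(t_0,Y_{t_0})\big]>0,
\]
where we used that $F_{zz}(t,Y_t)$ is a $\Q_*$-martingale. This is (a). For $\phi_2$ we obtain (b) in the same way from \eqref{eq:itoG}, because $\ell(b^s,c^s)=s\ell(b,c)$ and both $G_z(t,Y_t)$ and $G_{zz}(t,Y_t)$ are $\P_*$-martingales.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
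Assume (i). By Lemma~\ref{le:FG}(iii), $-\ell_t\le(a_t-a_*)A\le0$. Then \eqref{eq:itoF} shows that $x+\int_0^\cdot F_z(t,Y_t)\,dY_t$ is nonnegative and superhedges $g_*$, and \eqref{eq:itoG} shows that $g_*$ is optimal. So (ii) holds. Conversely, (ii) excludes both alternatives of Lemma~\ref{le:first-order} and hence implies (i).

Clearly (ii) implies (iii). If $g$ is optimal, then $g=g_*$ holds $\Q_*$-a.s.\ by Lemma~\ref{le:growth}. Since $\Q_*$ has full support, a continuous optimal claim equals $g_*$ everywhere. Thus (iii) implies (ii).
\end{proof}

The following coupling carries information from $\Q_*$ to the perturbed models.

\begin{lemma}\label{le:coupling}
Fix $j\ge1$. There are $s_0>0$ and $C$, depending also on $j$, with the following property. For all $s\in(0,s_0]$, $r>0$ and $\bL\in\{\P_s,\Q_s\}$, some probability space carries random paths $\Xi,\Xi'$ and a positive probability density $\zeta$ such that
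\begin{enumerate}[(i)]
\item $\Xi$ has law $\bL$, and $\|\Xi-\Xi'\|\le r$ almost surely,
\item $\Xi'$ has law $\Q_*$ under the measure with density $\zeta$,
\item $\E[\zeta^{-j}]\le C\exp(Cs^4/r^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
With a $d$-dimensional Brownian motion $W$, realise $\bL$ as the law of
\[
d\Xi_t=\mu_t\,dt+\big(c_*^{1/2}+\1_{\{t>t_0\}}\Sigma\big)dW_t,\qquad\Sigma:=\1_B(\Xi)\big((c^s)^{1/2}-c_*^{1/2}\big).
\]
Here $|\mu|\le C$, and $\Sigma$ is known at time $t_0$. As the square root is smooth on $\bS^d_{++}$, we have $|\Sigma|\le Cs$.

Apply Lemma~\ref{le:confine} to each coordinate of $W_{t_0+\cdot}-W_{t_0}$. This gives processes $\varphi$ and $\xi$ which vanish up to $t_0$ and satisfy $d\xi=dW-\varphi\,dt$ afterwards, with $|\xi|\le2\sqrt d/\lambda$. Put $\Xi':=\Xi-\Sigma\xi$ and $\lambda:=Cs/r$, with $C$ so large that Item~(i) holds. Then
\[
d\Xi'_t=c_*^{1/2}(dW_t+\psi_t\,dt),\qquad\psi:=c_*^{-1/2}(\mu+\Sigma\varphi),\qquad|\psi|^2\le C+Cs^2|\varphi|^2.
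\]
The coordinates of $\varphi$ are independent. If $s_0$ is small enough, Lemma~\ref{le:confine} thus gives
\begin{equation}\label{eq:novikov}
\E\exp\Big((2j^2+j)\int_0^T|\psi_t|^2dt\Big)\le C\exp(Cs^2\lambda^2)\le C\exp(Cs^4/r^2).
\end{equation}
Let $\zeta:=\cE(-\int\psi^\top dW)_T$, where $\cE$ is the stochastic exponential. Item~(ii) follows from the theorems of Novikov and Girsanov. Finally,
\[
\zeta^{-j}=\cE\Big(2j\int\psi^\top dW\Big)_T^{1/2}\exp\Big(\frac{2j^2+j}2\int_0^T|\psi_t|^2dt\Big),
\]
so Item~(iii) follows from \eqref{eq:novikov} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}\label{prop:lower}
Suppose that \eqref{eq:E} fails. Then there are $s_0\in(0,1]$ and $C_1\ge1$ such that for all $\eps,r\in(0,1]$, all $s\in(0,s_0]$ and every $\eps$-optimal claim $g$,
\begin{equation}\label{eq:key}
s\le C_1\Big(w_g(r)+r+\sqrt\eps\,\exp\big(C_1s^4/r^2\big)\Big).
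\end{equation}
\end{proposition}

\begin{proof}
We may assume that $w:=w_g(r)\le1$. Let $D:=|g/g_*-1|$ and $\chi(t):=\min\{t,t^q\}$. The function $\chi$ is increasing and concave with $\chi(0)=0$, and hence subadditive.

First, $D$ is small under $\Q_*$. Lemma~\ref{le:growth} gives $\E_{\Q_*}[g_*\min\{D^2,D\}]\le C\eps$. On $\{D\le1\}$ we have $\chi(D)^{1/q}=(D^2)^{1/(2q)}$ with $1/(2q)\le1$, and on $\{D>1\}$ we have $\chi(D)^{1/q}=D$. By Jensen's inequality for the measure $g_*\,d\Q_*/x$,
\begin{equation}\label{eq:small}
\E_{\Q_*}\big[g_*\chi(D)^{1/q}\big]^q\le C\sqrt\eps.
\end{equation}

Second, $D$ is not small in the perturbed model. In case~(a) of Lemma~\ref{le:first-order}, \eqref{eq:B1} gives $\kappa s\le\E_{\Q_s}[g_*-g]$, and $g_*-g\le g_*\chi(D)$ because $g\ge0$. In case~(b) we have $\kappa s-\eps\le\E_{\P_s}[U(g)-U(g_*)]$, and $U(g)-U(g_*)\le2g_*U'(g_*)\chi(D)$ by \eqref{eq:Uq}. Let $\bL$ be $\Q_s$ or $\P_s$ accordingly, and apply Lemma~\ref{le:coupling} with $j=2q/(1-q)$. In both cases
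\begin{equation}\label{eq:large}
\kappa s\le\eps+\E\big[\Gamma\,\chi(D(\Xi))\big],\qquad\Gamma:=C\exp(C\|\Xi\|).
\end{equation}

Third, we compare $D(\Xi)$ with $D(\Xi')$. The ratio $\varrho:=g_*(\Xi')/g_*(\Xi)$ satisfies $|\varrho-1|\le Cr$, and $|g(\Xi)-g(\Xi')|\le2w(1+g(\Xi'))$. From the identity
\[
\frac{g(\Xi)}{g_*(\Xi)}-1=\frac{g(\Xi)-g(\Xi')}{g_*(\Xi)}+\varrho\Big(\frac{g(\Xi')}{g_*(\Xi')}-1\Big)+\varrho-1
\]
and the bound $g(\Xi')/g_*(\Xi)\le\varrho(1+D(\Xi'))$ we get
\[
D(\Xi)\le CD(\Xi')+C(w+r)\big(1+1/g_*(\Xi)\big).
\]
By the properties of $\chi$, \eqref{eq:large} therefore implies
\[
\kappa s\le\eps+C(w+r)+C\,\E\big[\Gamma\chi(D(\Xi'))\big].
\]
H\"older's inequality bounds the last expectation by
\[
\E\Big[\zeta g_*(\Xi')\chi(D(\Xi'))^{1/q}\Big]^q\;\E\Big[\Gamma^{1/(1-q)}\big(\zeta g_*(\Xi')\big)^{-q/(1-q)}\Big]^{1-q}.
\]
The first factor is at most $C\sqrt\eps$ by Lemma~\ref{le:coupling}(ii) and \eqref{eq:small}. Each moment of $\Gamma$ and of $1/g_*(\Xi')$ is bounded by a constant. So the second factor is at most $C\exp(Cs^4/r^2)$, by the Cauchy--Schwarz inequality and Lemma~\ref{le:coupling}(iii). This proves \eqref{eq:key}.
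\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\kappa_1\in(0,s_0]$ with $C_1\kappa_1^4\le1/8$, and let $K\ge2$ and $r_0\le1$. We first consider $K\eps\le r\le r_0$, where $\rho_\eps(r)\ge\sqrt r$. For $s:=\kappa_1\rho_\eps(r)$ we have
\[
\sqrt\eps\,\exp\big(C_1s^4/r^2\big)\le\sqrt\eps\,\big(1+r^2/\eps^2\big)^{1/8}\le2\sqrt r\,(\eps/r)^{1/4}\le2K^{-1/4}\rho_\eps(r),
\]
and $r\le\sqrt{r_0}\,\rho_\eps(r)$. Choose $K$ and $r_0$ such that $C_1(2K^{-1/4}+\sqrt{r_0})\le\kappa_1/2$, and put $\eps_0:=r_0/K$. Then \eqref{eq:key} gives $w_g(r)\ge\kappa\rho_\eps(r)$ on $[K\eps,r_0]$.

For $r\in[r_0,1]$ the assertion follows from $w_g(r)\ge w_g(r_0)\ge\kappa\sqrt{r_0}$. For $r<K\eps$, subdividing a segment in $\Omega$ gives $w_g(K\eps)\le\lceil K\eps/r\rceil w_g(r)$. Hence $w_g(r)\ge\kappa r/\sqrt\eps\ge\kappa\rho_\eps(r)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:holder}~\&~\ref{thm:flat} and Corollary~\ref{co:examples}}\label{sec:proof-holder}

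\subsection{Proof of Theorem~\ref{thm:holder}}\label{subsec:holder}

It suffices to compute the H\"older constant $[\rho_\eps]_\alpha:=\sup_{0<r\le1}r^{-\alpha}\rho_\eps(r)$ of the function $\rho_\eps$.

\begin{lemma}\label{le:holder}
For small $\eps$, the number $[\rho_\eps]_\alpha$ lies between two constant multiples of $\eps^{1/2-\alpha}$ if $\alpha\in(1/2,1]$, and of $\log^{\alpha/2}(1/\eps)$ if $\alpha\in(0,1/2]$.
\end{lemma}

\begin{proof}
Let $\alpha>1/2$ and write $r=\eps t$. Then $r^{-\alpha}\rho_\eps(r)\le\eps^{1/2-\alpha}t^{1/2-\alpha}\log^{1/4}(1+t^2)$, with equality for $t=1$, and the function of $t$ on the right is bounded.

Let $\alpha\le1/2$ and $\lambda:=\log(1+\eps^{-2})$. For $r\le1$ we have $\rho_\eps(r)\le\min\{1,(r\sqrt\lambda)^{1/2}\}\le(r\sqrt\lambda)^\alpha$. For $r=\lambda^{-1/2}$ and small $\eps$ we have $\log(1+r^2/\eps^2)\ge\lambda/2$, so that $\rho_\eps(r)\ge2^{-1/4}$.
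\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
If \eqref{eq:E} holds, the claims $\min\{g_*,m\}$, $m\ge1$, belong to $\cC(x)\cap C_b$ and have modulus at most $Cr$. Their loss of utility is at most $U'(1)\sup_{\P\in\cP}\E_\P[g_*^2]/m$. This gives Item~(i).

Suppose that \eqref{eq:E} fails and that $\eps\le\eps_0$. By Theorem~\ref{thm:lower}, $u(x)-u_{\alpha,L}(x)\ge\eps$ whenever $L<\kappa[\rho_\eps]_\alpha$. By Theorem~\ref{thm:upper}, $u(x)-u_{\alpha,L}(x)\le\eps$ whenever $L\ge C[\rho_{\eps^{2/\beta}}]_\alpha$. Solving for $\eps$ with Lemma~\ref{le:holder} gives Item~(iii) and, with $\beta=1$, Item~(ii).
\end{proof}

To justify Remark~\ref{rem:ordinary}, let $\alpha>1/2$. The claim of Proposition~\ref{prop:upper} is bounded by $\delta^{-\iota}$, so its ordinary $\alpha$-H\"older constant is at most $C\delta^{1/2-\alpha-\iota}$. This gives the rate $L^{-\beta/(2\alpha-1+2\iota)}$, where $\iota>0$ is arbitrarily small.

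\subsection{Proof of Theorem~\ref{thm:flat} and Corollary~\ref{co:examples}}

The set $\Theta^\beta$ satisfies Assumption~\ref{ass:Theta}. On it we have $b^2/c\ge(1+c)^2/(4c)\ge1$, with equality throughout at $(1,1)$. Hence $\theta=a_*=1$ and $\ell(b,c)=b-(1+c)/2$. So $\Theta^\beta$ is $\beta$-curved, condition \eqref{eq:E} fails, and $u(x)=\log x+T/2$ for $U=\log$. We construct a price process with law in $\cP$ which stays uniformly close to a less profitable one.

\begin{lemma}\label{le:shadow}
Let $U=\log$, $\Theta=\Theta^\beta$ and $0<r\le\nu\le1/10$. Put $\mu:=\nu^{\beta/(\beta-1)}$, with $\mu:=0$ if $\beta=1$. Then every $g\in\cC(x)$ satisfies
\[
u(x)-\inf_{\P\in\cP}\E_\P[\log g]\ge\frac T{32}\sqrt{\nu r}-T\mu-r-\Big(1+\frac1x\Big)w_g(r).
\]
\end{lemma}

\begin{proof}
For $z\in[-1,1]$ define
\[
c(z):=1-\nu z,\qquad\tilde c(z):=\big(\sqrt{c(z)}+\sqrt{\nu r}\,(1-z^2)\big)^2,\qquad e(z):=\tilde c(z)-c(z).
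\]
Both $c$ and $\tilde c$ take values in $[1/2,3/2]$. Moreover, $\mu\le\nu/4$ and
\begin{equation}\label{eq:e}
\sqrt{\nu r}\,(1-z^2)\le e(z)\le3\nu(1-z^2).
\end{equation}
Let $W$ be a Brownian motion and let $Z$ solve
\begin{equation}\label{eq:shadow}
r\,dZ_t=\Big(e(Z_t)-\frac\nu2Z_t-\mu\Big)dt+\sqrt{\nu r}\,(1-Z_t^2)\,dW_t,\qquad Z_0=0,
\end{equation}
with the coefficients extended as constants outside $[-1,1]$. They are Lipschitz. Outside $(-1,1)$ the diffusion coefficient vanishes and the drift points inwards, so $|Z|\le1$. Define $\Xi$ and $\Xi'$, both starting at zero, by
\[
d\Xi_t=\Big(\frac{1+c(Z_t)}2+\mu\Big)dt+\sqrt{c(Z_t)}\,dW_t,\qquad d\Xi'_t=\tilde c(Z_t)\,dt+\sqrt{\tilde c(Z_t)}\,dW_t.
\]
Then $\Xi'-\Xi=rZ$, and thus $\|\Xi-\Xi'\|\le r$. The coefficients of $\Xi$ lie in $\Theta^\beta$ and can be read off from its quadratic variation. Hence the law of $\Xi$ belongs to $\cP$.

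By It\^o's formula and \eqref{eq:e},
\begin{align*}
0\le r\,\E[Z_T^2]&=\E\int_0^T\big[2Z_te(Z_t)-\nu Z_t^2-2\mu Z_t+\nu(1-Z_t^2)^2\big]dt\\
&\le\nu\,\E\int_0^T\big[8(1-Z_t^2)-\tfrac12\big]dt.
\end{align*}
Therefore $\E\int_0^Te(Z_t)\,dt\ge T\sqrt{\nu r}/16$. Taking expectations in \eqref{eq:shadow}, we obtain
\begin{equation}\label{eq:variance}
\begin{split}
\E\int_0^T\tilde c(Z_t)\,dt&=T-\E\int_0^Te(Z_t)\,dt+2T\mu+2r\,\E[Z_T]\\
&\le T-\frac T{16}\sqrt{\nu r}+2T\mu+2r.
\end{split}
\end{equation}

Let $\zeta:=\cE(-\int\sqrt{\tilde c(Z)}\,dW)_T$. Under the measure with density $\zeta$, the law of $\Xi'$ belongs to $\cM$, so $\E[\zeta g(\Xi')]\le x$ by \eqref{eq:B1}. We may assume that $w:=w_g(r)$ is finite. Then $g(\Xi)\le e^wg(\Xi')+e^w-1$, and hence $\E[\zeta g(\Xi)]\le xe^{(1+1/x)w}$. By Jensen's inequality,
\[
\E[\log g(\Xi)]\le\log\E[\zeta g(\Xi)]-\E[\log\zeta]\le\log x+\Big(1+\frac1x\Big)w+\frac12\,\E\int_0^T\tilde c(Z_t)\,dt.
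\]
The assertion now follows from \eqref{eq:variance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
The upper bound is Theorem~\ref{thm:holder}(iii). For $L\ge1$ and $0<r\le\nu\le1/10$, Lemma~\ref{le:shadow} gives
\[
u(x)-u_{\alpha,L}(x)\ge\frac T{32}\sqrt{\nu r}-T\mu-CLr^\alpha.
\]
Let $\beta=1$. Take $\nu=1/10$ and $r=(\kappa_1/L)^{2/(2\alpha-1)}$ with a small constant $\kappa_1$. Then $\mu=0$ and $Lr^\alpha=\kappa_1\sqrt r$, so the right-hand side is at least $\kappa L^{-1/(2\alpha-1)}$.

Let $\beta>1$ and $\alpha=1$. With $r=\kappa_1^2\nu/L^2$ and $\kappa_1$ small, the right-hand side is at least $\kappa\nu/L-T\nu^{\beta/(\beta-1)}$. For $\nu=\kappa_2L^{1-\beta}$ and $\kappa_2$ small, this is at least $\kappa L^{-\beta}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:examples}]
Note that $2\ell(b,c)=2\theta^\top(b-b_*)+(a_*-a(c))$. If $\Theta$ is a product, then it contains $(b,c_*)$ and $(b_*,c)$ along with $(b,c)$, so both summands are nonnegative. Thus $0\le a_*-a(c)\le2\ell(b,c)$, with equality on the right for $b=b_*$. Since $\ell$ is bounded, $\Theta$ is $2$-curved, and the description of \eqref{eq:E} follows as well. For power utility $R'=1/(1-p)$, and for logarithmic utility $R'=1$. This proves Item~(I).

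Let $\Theta$ be an ellipsoid with nonempty interior. The nonconstant affine function $\ell$ attains its minimum zero over $\Theta$ at $(b_*,c_*)$. Hence $\ell(b,c)\ge\kappa|(b,c)-(b_*,c_*)|^2$ on $\Theta$, and $\Theta$ is $2$-curved. The only supporting hyperplane at $(b_*,c_*)$ is $\{\ell=0\}$, which differs from $\{a=a_*\}$ because $\theta\ne0$. So $a-a_*$ takes both signs on $\Theta$, and \eqref{eq:E} would force $R'\equiv0$. This is impossible, since $R(z)/z$ is bounded and bounded away from zero. This proves Item~(II).

The last assertion follows from Theorem~\ref{thm:lower}, Theorem~\ref{thm:upper} and Theorem~\ref{thm:holder}(iii).
\end{proof}

\appendix
\section{Appendix: Lipschitz stopping and Brownian pursuit}

A path stopped at a fixed barrier does not depend continuously on the path. Sliding two barriers in the same direction repairs this.

\begin{lemma}\label{le:stopping}
For $h>0$, $v\in[0,1]$ and a continuous path $M\colon[0,T]\to\R$ with $M_0=0$, let $\tau_v$ be the exit time of $M$ from $(-(1+v)h,(2-v)h)$, and put
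\[
\Psi_h(M):=\int_0^1M_{T\wedge\tau_v}\,dv.
\]
Then $|\Psi_h(M)|\le2h$ and $|\Psi_h(M)-\Psi_h(M')|\le5\|M-M'\|$.
\end{lemma}

\begin{proof}
The first bound is clear. For the second we may assume that $h=1$ and $r:=\|M-M'\|<1$.

Consider two continuous paths which start in an open interval, one lying above the other, and stop each on leaving the interval. Their terminal values are ordered in the same way. Indeed, if the lower path leaves at the top, then so does the upper one, and if the upper path leaves at the bottom, then so does the lower one. The remaining cases are immediate.

Apply this to $M\le M'+r$ and the interval $(-1-v,2-v)$, where $v\le1-r$. The exit time of $M'+r$ from this interval is the time $\tau'_{v+r}$ belonging to $M'$. Hence $M_{T\wedge\tau_v}\le M'_{T\wedge\tau'_{v+r}}+r$. Integrate over $v\in[0,1-r]$, and bound the integrands by $2$ on the two remaining intervals of length $r$. This gives $\Psi_1(M)\le\Psi_1(M')+5r$, and the claim follows by symmetry.
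\end{proof}

The drift in the next lemma is the one from \cite{LS}. We include the short proof of the exponential bound that we need.

\begin{lemma}\label{le:confine}
Let $W$ be a real Brownian motion and $\lambda>0$. There is a continuous process $\varphi$, adapted to the augmented filtration of $W$, such that $|W_t-\int_0^t\varphi_s\,ds|\le2/\lambda$ for all $t$ and
\[
\E\exp\Big(v\int_0^T\varphi_t^2\,dt\Big)\le\exp(2v\lambda^2T)\qquad\text{for all }v\in[0,1/8].
\]
\end{lemma}

\begin{proof}
Solve $d\xi_t=dW_t-\varphi_t\,dt$, with $\varphi_t:=\lambda\tan(\lambda\xi_t)$ and $\xi_0=0$, up to the exit time from $(-\frac\pi{2\lambda},\frac\pi{2\lambda})$. It\^o's formula gives
\[
-\log\cos(\lambda\xi_t)=\int_0^t\varphi_s\,dW_s-\frac12\int_0^t\varphi_s^2\,ds+\frac{\lambda^2t}2,
\]
and therefore
\[
\cE\Big(\frac12\int\varphi\,dW\Big)_t=\cos(\lambda\xi_t)^{-1/2}\exp\Big(\frac18\int_0^t\varphi_s^2\,ds-\frac{\lambda^2t}4\Big).
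\]
By localisation and the maximal inequality, the left-hand side has an almost surely finite supremum. Hence the exit time is infinite, and $|\xi|<\pi/(2\lambda)\le2/\lambda$. The left-hand side also has expectation at most one, which gives the assertion for $v=1/8$. Jensen's inequality gives it for smaller $v$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BKN} D.~Bartl, M.~Kupper, and A.~Neufeld. Duality theory for robust utility maximisation. \emph{Finance Stoch.}, 25:469--503, 2021. arXiv:2007.08376.

\bibitem{BNP} D.~Bartl, A.~Neufeld, and K.~Park. Sensitivity of robust optimization problems under drift and volatility uncertainty. arXiv:2311.11248, 2023.

\bibitem{BP} S.~Biagini and M.~\c{C}.~P{\i}nar. The robust Merton problem of an ambiguity averse investor. \emph{Math. Financ. Econ.}, 11:1--24, 2017.

\bibitem{CN} D.~Criens and L.~Niemann. Robust utility maximization with nonlinear continuous semimartingales. \emph{Math. Financ. Econ.}, 17:499--536, 2023. arXiv:2206.14015.

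\bibitem{DK} L.~Denis and M.~Kervarec. Optimal investment under model uncertainty in nondominated models. \emph{SIAM J. Control Optim.}, 51:1803--1822, 2013.

\bibitem{EJS} N.~El~Karoui, M.~Jeanblanc-Picqu\'e, and S.~E.~Shreve. Robustness of the Black and Scholes formula. \emph{Math. Finance}, 8:93--126, 1998.

\bibitem{Giles} M.~B.~Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56:607--617, 2008.

\bibitem{KM} J.~Kallsen and J.~Muhle-Karbe. On using shadow prices in portfolio optimization with transaction costs. \emph{Ann. Appl. Probab.}, 20:1341--1358, 2010.

\bibitem{KS} D.~Kramkov and W.~Schachermayer. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. \emph{Ann. Appl. Probab.}, 9:904--950, 1999.

\bibitem{LS} M.~Lifshits and E.~Setterqvist. Energy of taut strings accompanying Wiener process. \emph{Stochastic Process. Appl.}, 125:401--427, 2015.

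\bibitem{LR} Q.~Lin and F.~Riedel. Optimal consumption and portfolio choice with ambiguity. arXiv:1401.1639, 2014.

\bibitem{McShane} E.~J.~McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40:837--842, 1934.

\bibitem{NN} A.~Neufeld and M.~Nutz. Robust utility maximization with L\'evy processes. \emph{Math. Finance}, 28:82--105, 2018.

\bibitem{TTU} R.~Tevzadze, T.~Toronjadze, and T.~Uzunashvili. Robust utility maximization for a diffusion market model with misspecified coefficients. \emph{Finance Stoch.}, 17:535--563, 2013.

\end{thebibliography}

\end{document}
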